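\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{Hausdorff Distance and the Indexing of Ellipsoidal Uncertainty Sets in Robust Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan and Mar showed that two robust linear programs can be written as semi-infinite programs whose distance equals the Hausdorff distance between the uncertainty sets. We ask whether the customary parametrization $a+Pt$, $\|t\|\le1$, of an ellipsoidal uncertainty set can achieve this. For two concentric ellipsoids it can: their Hausdorff distance is exactly the minimum of the spectral norm $\|P-QO\|$ over orthogonal matrices $O$. This also gives the optimal value of the square orthogonal Procrustes problem in the spectral norm. For arbitrary centres the sharp loss is $\sqrt2$. If one affine parametrization is fixed in advance for each ellipsoid in $\R^n$, the least possible loss is $\frac1\pi\ln n+O(1)$, whereas the symmetric square root loses $\frac2\pi\ln n+O(1)$. Finally, we give an explicit non-affine parametrization of all ellipsoids that loses at most $2\sqrt2$ in every dimension.
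\end{abstract}

\section{Introduction}

A Robust Optimization (RO) problem with linear constraints becomes a Linear Semi-Infinite Optimization (LSIO) problem once the points of its uncertainty set are labelled by an index set. \citet{CM} observed that the labelling matters for stability. For any two compact convex uncertainty sets they constructed labellings, based on nearest points, under which the LSIO distance equals the Hausdorff distance. In applications, however, an uncertainty set usually comes with labels already attached. An ellipsoid is specified as $\{a+Pt:\|t\|\le1\}$, and the matrix $P$ is the data of the conic quadratic program that is actually solved (\citealp{BN}). Our question is how much of the isometry of Chan and Mar survives for labellings of this form.

Two distinctions organize the answer. A transformation from RO to LSIO is \emph{pairwise} if the labelling of one set may depend on the set with which it is compared, and \emph{global} if each set is labelled once and for all. It is \emph{affine} if the labelling is an affine map on a Euclidean or Hilbert ball, and \emph{non-affine} otherwise. The transformation of Chan and Mar is pairwise and non-affine. We treat the other three combinations.

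Later work on indexing has kept the dependence on a second set. \citet{CHLP} preserve all distances to one nominal set, and \citet{BCLP} preserve the distance between two sets while controlling their distances to a nominal one. Global parametrizations of all compact convex sets exist (\citealp[Chapter 9]{AF}). They must lose a factor of order at least $\sqrt n$, because even a single Lipschitz selector does (see \citealp{PY}).

For ellipsoids, the closest earlier work is by \citet{GH}. They proved that the Hausdorff distance is equivalent to the distance between centres plus the distance between the positive semidefinite defining matrices, with a constant that depends on the dimension. We know of no earlier determination of the order of this constant.

Since $Q$ and $QO$ define the same ellipsoid for orthogonal $O$, our question also leads to the orthogonal Procrustes problem $\min_O\|P-QO\|$. \citet{Sch} solved it in the Frobenius norm, but that solution need not be optimal in the spectral norm (\citealp{Cape}). \citet{FT} treat the spectral norm by rank-constrained semidefinite programming. A related minimization occurs for Stinespring dilations, where it becomes convex once the auxiliary space is enlarged (\citealp{KSW}). In that setting the enlargement cannot in general be avoided (\citealp{vE}).

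We make three contributions.

\begin{enumerate}
\item \textbf{An exact formula for two ellipsoids.} For all real $n\times n$ matrices $P$ and $Q$, with $B$ the unit ball,
\[
\min_{O\in\Orth(n)}\|P-QO\|=\max_{\|x\|=1}\bigl|\|P^\top x\|-\|Q^\top x\|\bigr|=d_H(PB,QB).
\]
Thus a pairwise affine isometry exists for concentric ellipsoids, and the Procrustes value is computed by a semidefinite program without a rank constraint. For different centres we find the sharp loss as a function of their relative displacement.

\item \textbf{The optimal global affine transformation.} The least loss is $\frac1\pi\ln n+O(1)$, and an explicit resolvent formula achieves it up to the additive constant. The symmetric square root loses $\frac2\pi\ln n+O(1)$, which determines the Goffin--Hoffman constant up to a bounded additive term.

\item \textbf{A dimension-free global transformation.} Replacing nearest points by a projection defined through confocal ellipsoids gives one indexing of all ellipsoids with loss at most $2\sqrt2$. The logarithm above is therefore caused entirely by the requirement of affinity.
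\end{enumerate}

Section~\ref{sec:prelim} fixes notation and collects the tools we borrow. Sections~\ref{sec:pair}, \ref{sec:affine} and~\ref{sec:confocal} prove the three contributions in turn. The Appendix contains the proof of a technical lemma and a table of notation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm of a vector and the operator norm of a linear map. We write $B$ for the closed unit ball of $\R^n$, $e_1,\dots,e_n$ for the standard basis, $\Orth(n)$ for the orthogonal group, $\preceq$ for the semidefinite order and $\circ$ for the entrywise product.

\subsection{Robust Optimization with ellipsoidal uncertainty}

We consider the problem
\begin{equation}\label{eq:RO}
\inf_{x\in\R^n}\ \ip cx\quad\text{subject to}\quad \ip ux\ge b\quad\forall u\in U,
\end{equation}
where $U=E(a,P):=a+PB$ for some $a\in\R^n$ and some, possibly singular, $P\in\R^{n\times n}$. An uncertain right-hand side is covered by working in $\R^{n+1}$. Let $\cE^n$ be the family of these ellipsoids and $\cE^n_0$ the subfamily with $a=0$.

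The support function of $U$ is $\ip ax+\|P^\top x\|$. Hence $U$ determines, and is determined by, its centre $a$ and its \emph{shape matrix} $S=PP^\top$. The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. Comparing $x$ with $-x$ gives
\begin{equation}\label{eq:dH}
d_H(E(a,P),E(a',Q))=\max_{\|x\|=1}\Bigl\{|\ip{a-a'}x|+\bigl|\|P^\top x\|-\|Q^\top x\|\bigr|\Bigr\}.
\end{equation}
With several constraints, labelled by $\alpha$ in an arbitrary set $\mathcal A$, the uncertainty set is a product $\mathbf U=\prod_\alpha U_\alpha$. Following \citet{CM}, we use $\mathbf d_\natural(\mathbf U,\mathbf V):=\sup_\alpha d_H(U_\alpha,V_\alpha)$.

\subsection{Indexings and transformations}

An \emph{indexing} of $U$ is a surjection $\sigma:T\to U$. It turns \eqref{eq:RO} into the LSIO problem with constraints $\ip{\sigma(t)}x\ge b$, $t\in T$. If $\sigma$ and $\sigma'$ index $U$ and $V$ over the same $T$, the distance between the two constraint systems is
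\[
\delta^\Sigma(\sigma,\sigma'):=\sup_{t\in T}\|\sigma(t)-\sigma'(t)\|\ \ge\ d_H(U,V).
\]

An indexing is \emph{affine} if $T$ is the closed unit ball of a real Hilbert space $\cH$ and $\sigma(t)=a+Xt$ with $X:\cH\to\R^n$ bounded and linear. Such a map indexes $U$ exactly when $a$ is the centre of $U$ and $XX^*$ is its shape matrix. For $\sigma(t)=a+Xt$ and $\sigma'(t)=a'+Yt$,
\begin{equation}\label{eq:delta}
\delta^\Sigma(\sigma,\sigma')=\max_{\|x\|=1}\bigl\{|\ip{a-a'}x|+\|(X-Y)^*x\|\bigr\}.
\end{equation}

\begin{definition}[Transformation and distortion]
An \emph{RO-LSIO transformation} on a family $\mathcal F\subseteq\cE^n$ consists of one set $T$ and an indexing $\sigma_U:T\to U$ for each $U\in\mathcal F$. Its \emph{distortion} is the least $L\in[1,\infty]$ such that $\delta^\Sigma(\sigma_U,\sigma_V)\le L\,d_H(U,V)$ for all distinct $U,V\in\mathcal F$.
\end{definition}

A transformation is applied to several constraints by using the index set $\mathcal A\times T$. The same $L$ then works for $\mathbf d_\natural$, so it is enough to study a single constraint.

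\begin{example}[No isometry for three sets]\label{ex:three}
Let $0<r<1$ and $w=r(\sqrt{1-r^2}\,e_1+re_2)$. The segments $U=[-e_2,e_2]$, $V=[-re_1,re_1]$ and $W=[-w,w]$ belong to $\cE^n_0$, and
\[
d_H(U,V)=1,\qquad d_H(U,W)=\sqrt{1-r^2},\qquad d_H(V,W)=r^2.
\]
The points of $V$ and $W$ nearest to $e_2$ are $0$ and $w$, at distances $1$ and $\sqrt{1-r^2}$. In a transformation of distortion $1$, an index with $\sigma_U(t)=e_2$ would therefore have $\sigma_V(t)=0$ and $\sigma_W(t)=w$. This is impossible, since $\|w\|=r>r^2$. The same points show that indexing every ellipsoid by its nearest-point map has infinite distortion. Obstructions of these two kinds, for more general sets, appear in \citet{IDK} and \citet{CHLP}, respectively.
\end{example}

\subsection{Tools from analysis}

We use two classical theorems.

\begin{theorem}[Rademacher's theorem; {\citealp[Chapter 6]{BL}}]\label{thm:rad}
A locally Lipschitz map from an open subset of a finite-dimensional space into a Hilbert space is differentiable almost everywhere.
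\end{theorem}

\begin{theorem}[Hilbert's inequality; \citealp{HLP}]\label{thm:hilbert}
The $n\times n$ matrix $A$ with $A_{ij}=1/(i-j)$ for $i\ne j$ and $A_{ii}=0$ satisfies $\|A\|\le\pi$.
\end{theorem}

Let $A_-$ be the lower triangular part of $A$, and let $\bar e=n^{-1/2}(1,\dots,1)^\top$. Then
\begin{equation}\label{eq:tri}
\ip{\bar e}{A_-\bar e}=\sum_{k=1}^{n-1}\frac{n-k}{nk}=\sum_{k=2}^n\frac1k\ge\ln n-1.
\end{equation}
This is the standard example showing that triangular truncation has logarithmic norm. The constant $1/\pi$ in that norm is due to \citet{ACN}; see also \citet{Mat}. The next lemma is a variant of their upper bound.

\begin{lemma}[Entrywise multipliers]\label{lem:mult}
Let $\alpha_i,\beta_j\ge0$ for $1\le i,j\le n$, and put $\Theta_{ij}=\beta_j/(\alpha_i+\beta_j)$, with $0/0:=0$. For every $D\in\R^{n\times n}$,
\[
\|\Theta\circ D\|\le\mu_n\|D\|,\qquad\text{where }\mu_n:=\frac1\pi\ln n+\frac32 .
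\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\section{Affine transformation for two ellipsoids}\label{sec:pair}

\subsection{Rotating the index set}

For each $x$ separately there is an orthogonal $O$ that aligns $O^\top Q^\top x$ with $P^\top x$, so that $\|(P-QO)^\top x\|=|\|P^\top x\|-\|Q^\top x\||$. In general no single $O$ aligns all of these pairs. Nevertheless, a single $O$ meets any quadratic bound that the separate choices meet.

\begin{lemma}[Rotation lemma]\label{lem:rot}
Let $P,Q\in\R^{n\times n}$, and let $G$ be a symmetric matrix such that
\begin{equation}\label{eq:hyp}
\bigl(\|P^\top x\|-\|Q^\top x\|\bigr)^2\le\ip x{Gx}\qquad\forall x\in\R^n.
\end{equation}
Then there exists $O\in\Orth(n)$ with $(P-QO)(P-QO)^\top\preceq G$.
\end{lemma}

\begin{proof}
We lower $G$ until \eqref{eq:hyp} is tight on a basis, using the contact-point argument of \citet{John}. We then show that the alignments required at these contact points are compatible with each other.

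\begin{enumerate}
\item \emph{We may assume that $P,Q$ are invertible and that \eqref{eq:hyp} is strict for $x\ne0$.}
Choose invertible $P_k\to P$ and $Q_k\to Q$. By uniform convergence on the unit sphere, there are $\epsilon_k\to0$ such that $(P_k,Q_k,G+\epsilon_kI)$ satisfies the strict inequality. If $O_k$ works for this triple, then any cluster point of $(O_k)$ works for $(P,Q,G)$.

\item \emph{Find a basis of contact points.}
The function
\[
\phi(x):=\ip x{Gx}-\bigl(\|P^\top x\|-\|Q^\top x\|\bigr)^2
\]
is continuous, homogeneous of degree two, and positive on the unit sphere. Call $H\succeq0$ admissible if $\ip x{Hx}\le\phi(x)$ for all $x$. The admissible matrices form a compact set that contains a positive multiple of $I$. Let $H$ be one of maximal determinant, so that $H\succ0$. Let $\mathcal C$ be the set of unit vectors with $\ip x{Hx}=\phi(x)$.

Suppose that some $v\ne0$ is orthogonal to every point of $\mathcal C$. Choose $0<\eta<\ip v{H^{-1}v}/n$ and put $K=vv^\top-\eta H$. The set of unit vectors with $\ip x{Kx}\ge0$ is compact and disjoint from $\mathcal C$, so $\phi(x)-\ip x{Hx}$ has a positive lower bound on it. Therefore $H+\epsilon K$ is admissible for small $\epsilon>0$. But
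\[
\frac{d}{d\epsilon}\ln\det(H+\epsilon K)\Big|_{\epsilon=0}=\ip v{H^{-1}v}-\eta n>0,
\]
which contradicts maximality. Hence $\mathcal C$ contains a basis $x_1,\dots,x_n$.

\item \emph{Each contact point is a null vector.}
Put $N:=PP^\top+QQ^\top-G+H$. Admissibility of $H$ says that
\begin{equation}\label{eq:N}
\ip x{Nx}\le2\|P^\top x\|\,\|Q^\top x\|\qquad\forall x,
\end{equation}
with equality on $\mathcal C$. By the arithmetic-geometric mean inequality,
\[
M(s):=sPP^\top+s^{-1}QQ^\top-N\succeq0\qquad\forall s>0.
\]
Let $p_i=P^\top x_i$, $q_i=Q^\top x_i$ and $s_i=\|q_i\|/\|p_i\|$. Then $\ip{x_i}{M(s_i)x_i}=0$, and so $M(s_i)x_i=0$. Consequently, for all $i$ and $j$,
\begin{equation}\label{eq:Nij}
\ip{x_i}{Nx_j}=s_i\ip{p_i}{p_j}+s_i^{-1}\ip{q_i}{q_j}.
\end{equation}

\item \emph{Show that $\ip{q_i}{q_j}=s_is_j\ip{p_i}{p_j}$ for all $i,j$.}
Exchanging $i$ and $j$ in \eqref{eq:Nij} and subtracting gives
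\[
(s_i-s_j)\Bigl(\ip{p_i}{p_j}-\frac{\ip{q_i}{q_j}}{s_is_j}\Bigr)=0,
\]
which settles the case $s_i\ne s_j$. If $s_i=s_j=s$, then $y=x_i+x_j$ satisfies $M(s)y=0$. By \eqref{eq:N},
\[
s\|P^\top y\|^2+s^{-1}\|Q^\top y\|^2=\ip y{Ny}\le2\|P^\top y\|\,\|Q^\top y\|.
\]
This forces $\|q_i+q_j\|=s\|p_i+p_j\|$, and the claim follows on expanding the squares.

\item \emph{Construct $O$.}
By Step 4, the bases $(q_i)$ and $(s_ip_i)$ have the same Gram matrix. So there is $O\in\Orth(n)$ with $O^\top q_i=s_ip_i$ for all $i$. Using Step 4 and \eqref{eq:Nij},
\[
\ip{x_i}{(PO^\top Q^\top+QOP^\top)x_j}=(s_i+s_j)\ip{p_i}{p_j}=\ip{x_i}{Nx_j}.
\]
Thus $N=PO^\top Q^\top+QOP^\top$, and $(P-QO)(P-QO)^\top=G-H\preceq G$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Hypothesis \eqref{eq:hyp} says that $s^2PP^\top+s(G-PP^\top-QQ^\top)+QQ^\top\succeq0$ for $s\ge0$. The sum-of-squares representation of matrix polynomials on a half-line (\citealp{DS}) yields a version of the lemma in which $P$ and $Q$ are first padded with zero columns. The argument above produces a real orthogonal matrix of the original size.
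\end{remark}

\subsection{Transformation theorem}

\begin{theorem}[Affine RO-LSIO transformation for two ellipsoids]\label{thm:pair}
Let $U=E(a,P)$ and $V=E(a',Q)$ be distinct. Put $d=d_H(U,V)$ and $\gamma=\|a-a'\|/d$, so that $0\le\gamma\le1$. There exists $O\in\Orth(n)$ such that $D:=P-QO$ satisfies $\|D\|\le d$ and
\begin{equation}\label{eq:strong}
\|a-a'+Dw\|^2\le d^2\Bigl(\frac{\gamma}{2-\gamma}+\|w\|^2\Bigr)\qquad\forall w\in\R^n.
\end{equation}
In particular, the indexings $\sigma_U(t)=a+Pt$ and $\sigma_V(t)=a'+QOt$ over $T=B$ satisfy
\begin{equation}\label{eq:pair}
d_H(U,V)\le\delta^\Sigma(\sigma_U,\sigma_V)\le\sqrt{\frac2{2-\gamma}}\;d_H(U,V).
\end{equation}
For every $\gamma\in[0,1]$ the factor in \eqref{eq:pair} is best possible, even among affine indexings over an arbitrary Hilbert ball.
\end{theorem}

\begin{proof}
We first derive the bounds from Lemma~\ref{lem:rot} and then exhibit an extremal pair.
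\begin{enumerate}
\item \emph{Upper bound.}
Write $a-a'=\gamma d\,e$ with $\|e\|=1$. By \eqref{eq:dH} and the triangle inequality,
\[
\bigl|\|P^\top x\|-\|Q^\top x\|\bigr|\le d\bigl(\|x\|-\gamma|\ip ex|\bigr)\le d\,\|x-\gamma\ip ex e\|.
\]
So Lemma~\ref{lem:rot} applies with $G=d^2(I-\gamma(2-\gamma)ee^\top)$. Its conclusion says that the $n\times(n+1)$ matrix $\bigl[\,d\sqrt{\gamma(2-\gamma)}\,e\ \ \ D\,\bigr]$ has norm at most $d$. In particular $\|D\|\le d$. Applying this matrix to the vector $(\sqrt{\gamma/(2-\gamma)},w)$ gives \eqref{eq:strong}, and taking $w\in B$ gives \eqref{eq:pair}.

\item \emph{Sharpness.}
Take $U=B$ and $V=E(\gamma e_1,\gamma e_1e_1^\top)$. By \eqref{eq:dH}, $d_H(U,V)=1$. Let $Xt$ and $\gamma e_1+Yt$ be any affine indexings of these sets. Then $\|X^*x\|=\|x\|$ and $\|Y^*x\|=\gamma|x_1|$, so $\|(X-Y)^*e_1\|\ge1-\gamma$ and $\|(X-Y)^*e_2\|=1$. Put $s=(4-2\gamma)^{-1/2}$. For one of the two vectors $x=se_1\pm\sqrt{1-s^2}\,e_2$,
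\[
\|(X-Y)^*x\|^2\ge s^2(1-\gamma)^2+1-s^2=1-\gamma/2.
\]
By \eqref{eq:delta}, the distance between the indexings is at least $\gamma s+\sqrt{1-\gamma/2}=\sqrt{2/(2-\gamma)}$. \qedhere
\end{enumerate}
\end{proof}

\begin{corollary}[Procrustes problem in the spectral norm]\label{cor:proc}
For $P,Q\in\R^{n\times n}$,
\begin{equation}\label{eq:proc}
\min_{O\in\Orth(n)}\|P-QO\|=\max_{\|x\|=1}\bigl|\|P^\top x\|-\|Q^\top x\|\bigr|=d_H(PB,QB).
\end{equation}
The square of this number is the optimal value of the semidefinite program
\[
\min_{\|C\|\le1}\lambda_{\max}(\Psi(C)),\qquad\Psi(C):=PP^\top+QQ^\top-PC^\top Q^\top-QCP^\top.
\]
\end{corollary}

\begin{proof}
Equation \eqref{eq:proc} follows from \eqref{eq:dH}, the triangle inequality, and Lemma~\ref{lem:rot} with $G=d_H(PB,QB)^2I$. If $\|C\|\le1$, then $\ip x{\Psi(C)x}\ge(\|P^\top x\|-\|Q^\top x\|)^2$ for all $x$. If $O$ is orthogonal, then $\lambda_{\max}(\Psi(O))=\|P-QO\|^2$. So the value of the program lies between the squares of the first two terms of \eqref{eq:proc}.
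\end{proof}

\begin{remark}[Fewer factors than dimensions]
For $P,Q\in\R^{n\times m}$ with $m<n$, the minimum over $\Orth(m)$ can exceed the Hausdorff distance $d$ between the two ellipsoids. For $m=1$, $P=e_1$ and $Q=e_2$, the ratio is $\sqrt2$. This is the worst case. Pad $P$ and $Q$ with zero columns, and let $C$ be the leading $m\times m$ block of an optimal $O\in\Orth(n)$, so that $\Psi(C)\preceq d^2I$. If $W$ is an orthogonal polar factor of $C$, then $\|2C-W\|\le1$, and hence $\Psi(2C-W)\succeq0$. Therefore $\Psi(W)=2\Psi(C)-\Psi(2C-W)\preceq2d^2I$.
\end{remark}

\begin{remark}[The formula characterizes ellipsoids]
Let $Z\subseteq\R^n$ be an origin-symmetric convex body with support function $h_Z$, and let $\Gamma$ be its compact group of linear symmetries. Suppose that $\min_{g\in\Gamma}\|P-Qg\|\le L\,d_H(PZ,QZ)$ for some finite $L$ and all $P,Q$. If $h_Z(u)=h_Z(v)=1$, then $e_1u^\top Z=e_1v^\top Z$, so $u=g^\top v$ for some $g\in\Gamma$. A Euclidean norm invariant under all the maps $g^\top$ is therefore constant on $\{h_Z=1\}$, and $Z$ is an ellipsoid.
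\end{remark}

\subsection{Consequence for stability}

Fix nominal vectors $a_\alpha$, $\alpha\in\mathcal A$. For $\mathbf P=(P_\alpha)$, write $E(\mathbf P)=\prod_\alpha E(a_\alpha,P_\alpha)$ and $\|\mathbf P-\mathbf Q\|=\sup_\alpha\|P_\alpha-Q_\alpha\|$. The corresponding RO problem has the conic constraints $\ip{a_\alpha}x-\|P_\alpha^\top x\|\ge b_\alpha$.

Let $\Delta(\mathbf U,\mathbf V)\ge0$ be any measure of the discrepancy between two such problems that depends only on their uncertainty sets. Examples are the difference of the optimal values and the distance between the $\epsilon$-optimal solution sets studied by \citet{CM}.

\begin{corollary}[Equality of Lipschitz constants]
For every $\mathbf P_0$ and $L>0$, the following are equivalent:
\begin{enumerate}
\item $\Delta(E(\mathbf P_1),E(\mathbf P_2))\le L\|\mathbf P_1-\mathbf P_2\|$ for all $\mathbf P_1,\mathbf P_2$ in some neighbourhood of $\mathbf P_0$.
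\item $\Delta(\mathbf U_1,\mathbf U_2)\le L\,\mathbf d_\natural(\mathbf U_1,\mathbf U_2)$ for all products $\mathbf U_1,\mathbf U_2$ of ellipsoids with centres $a_\alpha$ in some neighbourhood of $E(\mathbf P_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $\mathbf P\mapsto E(\mathbf P)$ is nonexpansive, so the second statement implies the first. Conversely, let $\mathbf U_1,\mathbf U_2$ lie within $r$ of $E(\mathbf P_0)$. Applying \eqref{eq:proc} to each constraint, write $\mathbf U_1=E(\mathbf P_1)$ with $\|\mathbf P_1-\mathbf P_0\|\le r$. Applying it again, write $\mathbf U_2=E(\mathbf P_2)$ with $\|\mathbf P_1-\mathbf P_2\|=\mathbf d_\natural(\mathbf U_1,\mathbf U_2)$. Both $\mathbf P_1$ and $\mathbf P_2$ lie within $3r$ of $\mathbf P_0$, so the first statement applies when $r$ is small.
\end{proof}

\section{Affine transformations for all ellipsoids}\label{sec:affine}

The rotation in Theorem~\ref{thm:pair} depends on both ellipsoids. We now require each ellipsoid to be indexed without reference to any other.

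\subsection{The symmetric square root}

The obvious choice is $\sigma_U(t)=a+S^{1/2}t$, $t\in B$. Its distortion on $\cE^n_0$ is the least $\kappa_n$ such that
\[
\|P-Q\|\le\kappa_n\,d_H(PB,QB)\qquad\text{for all }P,Q\succeq0.
\]
This is the comparison studied by \citet{GH}. By \eqref{eq:dH} and \eqref{eq:delta}, allowing arbitrary centres increases the distortion by at most $1$.

\begin{theorem}[Distortion of the symmetric square root]\label{thm:sqrt}
The number $\kappa_n$ equals the Lipschitz constant of $f(P)=(PP^\top)^{1/2}$ on $\R^{n\times n}$ in the spectral norm, and
\[
\frac2\pi(\ln n-1)\le\kappa_n\le\frac2\pi\ln n+3.
\]
\end{theorem}

The logarithmic behaviour of the matrix absolute value $f$ is classical (\citealp{Kato,Mat}). The new point is the first assertion, which transfers that behaviour to the Hausdorff distance.

\begin{proof}
Let $L_f$ be the Lipschitz constant of $f$.
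\begin{enumerate}
\item \emph{$\kappa_n=L_f$.}
Since $f(P)B=PB$, we have $\|f(P)-f(Q)\|\le\kappa_nd_H(PB,QB)\le\kappa_n\|P-Q\|$. Conversely, $f(QO)=f(Q)$ for orthogonal $O$, so \eqref{eq:proc} gives $\|f(P)-f(Q)\|\le L_f\,d_H(PB,QB)$.

\item \emph{Upper bound.}
The map $f$ is smooth at invertible matrices. By the singular value decomposition, it suffices to bound its derivative at $\Lambda=\diag(\ell_1,\dots,\ell_n)\succ0$. The derivative $F$ in the direction $D$ solves $F\Lambda+\Lambda F=D\Lambda+\Lambda D^\top$. Hence
\[
F=\Theta\circ D+(\Theta\circ D)^\top,\qquad\Theta_{ij}=\frac{\ell_j}{\ell_i+\ell_j},
\]
and $\|F\|\le2\mu_n\|D\|$ by Lemma~\ref{lem:mult}. A segment with an invertible endpoint contains only finitely many singular matrices. Integrating along such segments and using the continuity of $f$ gives $L_f\le2\mu_n$.

\item \emph{Lower bound.}
Take $\ell_i=\epsilon^i$ and $D=A$, the matrix of Theorem~\ref{thm:hilbert}. As $\epsilon\to0$ we have $F\to A_-+A_-^\top$. By \eqref{eq:tri}, $\pi L_f\ge2(\ln n-1)$. \qedhere
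\end{enumerate}
\end{proof}

\subsection{The optimal affine transformation}

A better affine indexing halves the leading term, and no affine indexing does more.

\begin{theorem}[Optimal distortion of affine transformations]\label{thm:affine}
Every affine RO-LSIO transformation on $\cE^n_0$ has distortion at least $\frac1\pi(\ln n-1)$. Conversely, let $T$ be the unit ball of $L^2((0,\infty);\R^n)$. For $U$ with centre $a$ and shape matrix $S$, define
\begin{equation}\label{eq:resolvent}
\sigma_U(t):=a+\int_0^\infty S(S+\lambda I)^{-1}t(\lambda)\,d\lambda .
\end{equation}
This is an affine RO-LSIO transformation on $\cE^n$ with distortion at most $\frac1\pi\ln n+\frac72$.
\end{theorem}

\begin{proof}
Steps 1--3 prove the lower bound. They follow the method of differentiating and then averaging over symmetries, which is standard in the nonlinear geometry of Banach spaces (\citealp{BL}). Steps 4--6 prove the upper bound.

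\begin{enumerate}
\item \emph{Linearize at a very eccentric ellipsoid.}
Consider an affine transformation on $\cE^n_0$ with finite distortion $L$. Let $X_S:\cH\to\R^n$ be the operator that it assigns to the shape matrix $S$. The map $S\mapsto X_S$ is locally Lipschitz on the positive definite cone, because $S\mapsto S^{1/2}$ is. It takes values in a space isomorphic to the Hilbert space $\cH^n$.

Fix $0<\epsilon<1$. By Theorem~\ref{thm:rad}, the map has a derivative $X'$ at some $S\succ0$ whose eigenvalues $\ell_i^2$ satisfy $0<\ell_{i+1}<\epsilon\ell_i$. After an orthogonal change of coordinates, $S=\Lambda^2$ with $\Lambda=\diag(\ell_1,\dots,\ell_n)$. The operator $J=\Lambda^{-1}X_S$ satisfies $JJ^*=I$. Define a linear map of $\R^{n\times n}$ into itself by
\[
\Phi(D):=X'[D\Lambda+\Lambda D^\top]\,J^*.
\]
Since $d_H((\Lambda+\tau D)B,\Lambda B)\le|\tau|\,\|D\|$, we have $\|\Phi(D)\|\le L\|D\|$. Differentiating the identity $X_SX_S^*=S$ gives
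\begin{equation}\label{eq:lift}
\Phi(D)\Lambda+\Lambda\Phi(D)^\top=D\Lambda+\Lambda D^\top.
\end{equation}

\item \emph{Estimate the numbers $\Theta_{ij}:=\Phi(e_ie_j^\top)_{ij}$.}
By \eqref{eq:lift}, the matrix $R=\Phi(D)-D$ satisfies $R_{ij}\ell_j+\ell_iR_{ji}=0$. Thus $R_{ii}=0$, and $|R_{ij}|\le\epsilon(L+1)\|D\|$ for $i>j$. It follows that $|\Theta_{ij}-1|\le\epsilon(L+1)$ for $i\ge j$.

For $i<j$, the matrices $D=e_ie_j^\top$ and $D=(\ell_j/\ell_i)e_je_i^\top$ give the same value of $D\Lambda+\Lambda D^\top$, and hence the same value of $\Phi$. Therefore $|\Theta_{ij}|\le\epsilon L$.

\item \emph{Average over signs.}
The average of $W_1\Phi(W_1DW_2)W_2$ over all pairs of diagonal matrices $W_1,W_2$ with diagonal entries $\pm1$ is $\Theta\circ D$. Hence $\|\Theta\circ A\|\le L\|A\|\le\pi L$. By Step 2, $\Theta\circ A\to A_-$ as $\epsilon\to0$. Now \eqref{eq:tri} gives $\pi L\ge\ln n-1$.

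\item \emph{Formula \eqref{eq:resolvent} is an indexing.}
From now on let $X_S$ denote the linear part of \eqref{eq:resolvent}. Then $(X_S^*x)(\lambda)=S(S+\lambda I)^{-1}x$. Since $\int_0^\infty s^2(s+\lambda)^{-2}d\lambda=s$ for $s\ge0$, we have $X_SX_S^*=S$.

\item \emph{Differentiate along a segment of matrices.}
Let $P_\tau=P_0+\tau D$ and $S_\tau=P_\tau P_\tau^\top$, and fix $x\in\R^n$. For each $\lambda>0$, the vector $(X_{S_\tau}^*x)(\lambda)$ is smooth in $\tau$. With $R_\lambda=(S_\tau+\lambda I)^{-1}$, its derivative is $y(\lambda)+z(\lambda)$, where
\[
y(\lambda)=\lambda R_\lambda DP_\tau^\top R_\lambda x,\qquad z(\lambda)=\lambda R_\lambda P_\tau D^\top R_\lambda x.
\]
To bound the $L^2$ norms at a fixed $\tau$, we may assume by the singular value decomposition that $P_\tau=\diag(\ell_1,\dots,\ell_n)\succeq0$. Since $\|\lambda R_\lambda\|\le1$ and $\int_0^\infty\ell_i^2(\ell_i^2+\lambda)^{-2}d\lambda\le1$, we get $\|y\|_{L^2}\le\|D\|\,\|x\|$. Next,
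\[
z_j(\lambda)=\frac{\ell_j}{\ell_j^2+\lambda}\sum_i\frac{\lambda}{\ell_i^2+\lambda}D_{ij}x_i .
\]
This vanishes if $\ell_j=0$. Otherwise, substitute $\lambda=s\ell_j^2$ in $\int z_j^2\,d\lambda$. Summing over $j$ gives
\[
\|z\|_{L^2}^2=\int_0^\infty\|(\Theta^{(s)}\circ D)^\top x\|^2\frac{ds}{(1+s)^2},\qquad\Theta^{(s)}_{ij}=\frac{s\ell_j^2}{\ell_i^2+s\ell_j^2},
\]
again with $0/0:=0$. By Lemma~\ref{lem:mult}, $\|z\|_{L^2}\le\mu_n\|D\|\,\|x\|$. Minkowski's integral inequality now yields $\|X_{S_1}-X_{S_0}\|\le(1+\mu_n)\|D\|$.

\item \emph{Choose the segment by Theorem~\ref{thm:pair}.}
Given distinct $U=E(a,P)$ and $V=E(a',Q)$, take $P_0=QO$ and $D=P-QO$ as in that theorem. Both $\|D\|$ and $\|a-a'\|$ are at most $d_H(U,V)$. Hence $\delta^\Sigma(\sigma_U,\sigma_V)\le(2+\mu_n)\,d_H(U,V)$. \qedhere
\end{enumerate}
\end{proof}

\section{A dimension-free transformation for all ellipsoids}\label{sec:confocal}

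We return to the index set $T=\R^n$ used by \citet{CM}, and let each point of $U$ index itself. By Example~\ref{ex:three}, the remaining indices cannot be sent to their nearest points in $U$. We send them somewhat deeper into $U$.

Let $U$ have centre $a$ and shape matrix $S$. For $t\in\R^n$, put
\[
\lambda=\lambda(U,t):=\max\bigl\{0,\ \lambda_{\max}\bigl((t-a)(t-a)^\top-S\bigr)\bigr\}.
\]
Comparing support functions shows that $\lambda=0$ exactly when $t\in U$. Otherwise $t$ lies on the boundary of the ellipsoid with centre $a$ and shape matrix $S+\lambda I$, which is confocal with $U$.

\begin{theorem}[Confocal RO-LSIO transformation]\label{thm:confocal}
The formula
\[
\sigma_U(t):=\begin{cases}t&\text{if }t\in U,\\ a+S(S+\lambda I)^{-1}(t-a)&\text{if }t\notin U\end{cases}
\]
defines an RO-LSIO transformation on $\cE^n$. For distinct $U,V$, with $\gamma$ as in Theorem~\ref{thm:pair},
\[
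d_H(U,V)\le\delta^\Sigma(\sigma_U,\sigma_V)\le2\sqrt{\frac2{2-\gamma}}\;d_H(U,V).
\]
In particular, the distortion is at most $2\sqrt2$ on $\cE^n$ and at most $2$ on $\cE^n_0$.
\end{theorem}

\begin{proof}
We join $V$ to $U$ by the segment supplied by Theorem~\ref{thm:pair}, and bound the speed of the point with a given index.

\begin{enumerate}
\item \emph{$\sigma_U$ is an indexing.}
Let $U=E(a,P)$, $t\notin U$ and $u=t-a$. For $\eta>0$, we have $uu^\top\preceq S+\eta I$ if and only if $\ip u{(S+\eta I)^{-1}u}\le1$. The last inner product is continuous and strictly decreasing in $\eta$. So $\lambda$ is the unique positive solution of
\begin{equation}\label{eq:secular}
\ip u{(S+\lambda I)^{-1}u}=1.
\end{equation}
Put $M=S+\lambda I$, $\xi=M^{-1}u$ and $w=P^\top\xi$. Then
\begin{equation}\label{eq:split}
\|w\|^2+\lambda\|\xi\|^2=1,\qquad\sigma_U(t)=a+Pw=t-\lambda\xi.
\end{equation}
Thus $\sigma_U(t)\in U$ and $\|\sigma_U(t)-t\|\le\sqrt\lambda$. The map is onto because it fixes $U$.

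\item \emph{Choose a path.}
Let $V=E(a',Q)$, and take $d$, $O$ and $D$ from Theorem~\ref{thm:pair}. Put $v=a-a'$ and
\[
U_\tau=E(a'+\tau v,\ QO+\tau D),\qquad0\le\tau\le1.
\]
Fix $t$ and set $g(\tau)=\sigma_{U_\tau}(t)$. In the rest of the proof, $P,S,u,\lambda,M,\xi,w$ refer to $U_\tau$, and a dot denotes $d/d\tau$.

The number $\lambda$ is continuous in $\tau$. Where $\lambda>0$, the derivative of the left side of \eqref{eq:secular} with respect to $\lambda$ is $-\|\xi\|^2\ne0$, so $\lambda$ and $g$ are smooth there. Since $\|g-t\|\le\sqrt\lambda$, the function $g$ is continuous on all of $[0,1]$.

\item \emph{Differentiate where $\lambda>0$.}
Put $z=v+Dw$. We have $\dot u=-v$ and $\dot S=DP^\top+PD^\top$, so differentiating $M\xi=u$ gives
\[
M\dot\xi=-z-PD^\top\xi-\dot\lambda\xi.
\]
Differentiating $\ip u\xi=1$ gives
\[
0=-\ip v\xi+\ip\xi{M\dot\xi}=-2\ip z\xi-\dot\lambda\|\xi\|^2.
\]
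Hence $z':=z+\dot\lambda\xi$ is the reflection of $z$ in the hyperplane $\xi^\perp$, and $\|z'\|=\|z\|$. From $g=t-\lambda\xi$ and $I-\lambda M^{-1}=M^{-1}S$ we obtain
\[
\dot g=z-z'+\lambda M^{-1}(z'+PD^\top\xi)=z+K\begin{pmatrix}z'\\ \sqrt\lambda\,D^\top\xi\end{pmatrix},
\]
where $K:=M^{-1}\bigl[\,-S\ \ \ \sqrt\lambda\,P\,\bigr]$.

\item \emph{Bound the speed.}
We have $KK^\top=M^{-1}(S^2+\lambda S)M^{-1}=SM^{-1}\preceq I$. Using $\|D\|\le d$, then \eqref{eq:strong}, and then \eqref{eq:split},
\begin{align*}
\|\dot g\|&\le2\bigl(\|z\|^2+d^2\lambda\|\xi\|^2\bigr)^{1/2}\\
&\le2d\Bigl(\frac\gamma{2-\gamma}+\|w\|^2+\lambda\|\xi\|^2\Bigr)^{1/2}=2d\sqrt{\frac2{2-\gamma}}.
\end{align*}

\item \emph{Integrate.}
If $\lambda>0$ on all of $[0,1]$, Step 4 gives the required bound on $\|g(1)-g(0)\|$. Otherwise, let $\tau_0$ and $\tau_1$ be the first and last zeros of $\lambda$. Then $g(\tau_0)=g(\tau_1)=t$, and integrating over $[0,\tau_0]$ and $[\tau_1,1]$ gives the same bound. Taking the supremum over $t$ completes the proof. \qedhere
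\end{enumerate}
\end{proof}

\begin{remark}
With $T=\mathcal A\times\R^n$, Theorem~\ref{thm:confocal} embeds the whole space of ellipsoidal RO problems with a given cost and given right-hand sides into the space of LSIO problems. The embedding is bi-Lipschitz, with a constant independent of the numbers of variables and constraints. Semicontinuity, calmness and Lipschitz statements for LSIO therefore pass to these RO problems by composition with one fixed map.
\end{remark}

\section{Conclusion}

For two concentric ellipsoids, the isometry of \citet{CM} is realized by the usual parametrization after a rotation of the index set, and the Hausdorff distance is a Procrustes distance. Moving the centres costs at most $\sqrt2$. Indexing all ellipsoids at once costs $\frac1\pi\ln n+O(1)$ with affine maps and only a constant with non-affine maps.

Two constants remain undetermined. The transformation \eqref{eq:resolvent} uses an infinite-dimensional ball; for affine transformations with $T=B$, our results place the coefficient of $\ln n$ between $1/\pi$ and $2/\pi$. We also do not know whether the constant $2\sqrt2$ for non-affine transformations can be lowered.

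\appendix

\section{Proof of Lemma \ref{lem:mult}}\label{app:mult}

\begin{proof}
We write $\Theta$ as an average of staircase matrices and expand each staircase in a trigonometric sum.
\begin{enumerate}
\item \emph{Reduce to staircases.}
We have
\[
\Theta_{ij}=\int_0^\infty\mathbf 1[\alpha_i<s\beta_j]\,\frac{ds}{(1+s)^2},
\]
and the measure has total mass $1$. It therefore suffices to treat the matrix $\mathbf 1[\alpha_i<s\beta_j]$ for a fixed $s$. Let $k_i=\#\{r:\alpha_r\le\alpha_i\}$ and $l_j=\#\{r:\alpha_r<s\beta_j\}$. Then $\alpha_i<s\beta_j$ if and only if $l_j-k_i\ge0$. Moreover, $-n\le l_j-k_i\le n-1$.

\item \emph{Expand.}
Put $\omega_m=(2m-1)\pi/(2n)$. For integers $-n\le r\le n-1$,
\[
\mathbf 1[r\ge0]=\frac12+\frac1{2n}\sum_{m=1}^n\frac{\sin((2r+1)\omega_m)}{\sin\omega_m}.
\]
For $r\ge0$, this follows from $\sin((2r+1)\omega)/\sin\omega=1+2\sum_{p=1}^r\cos2p\omega$ and from $\sum_m\cos2p\omega_m=0$ for $1\le p\le n-1$. Replacing $r$ by $-r-1$ changes the sign of the sum, which gives the remaining cases.

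For real numbers $\psi_j$ and $\chi_i$, the matrix with entries $\sin(\psi_j-\chi_i)D_{ij}$ is the imaginary part of $W_1DW_2$ for two diagonal unitary matrices $W_1,W_2$. Its norm is therefore at most $\|D\|$. Consequently,
\[
\|\Theta\circ D\|\le\Bigl(\frac12+\frac1{2n}\sum_{m=1}^n\csc\omega_m\Bigr)\|D\|.
\]

\item \emph{Estimate the sum.}
The terms $m=1$ and $m=n$ are each at most $n$. By convexity of $\csc$ on $(0,\pi)$, the other terms add up to at most
\[
\frac n\pi\int_{\pi/n}^{\pi-\pi/n}\csc\omega\,d\omega=\frac{2n}\pi\ln\cot\frac\pi{2n}\le\frac{2n}\pi\ln n.
\]
The factor in Step 2 is thus at most $\frac32+\frac1\pi\ln n$. \qedhere
\end{enumerate}
\end{proof}

\section{Summary of Notation}

\begin{center}
\begin{tabular}{l|l}
\textbf{Notation}&\textbf{Meaning}\\\hline
$E(a,P)$&ellipsoid $a+PB$, with shape matrix $S=PP^\top$\\
$\cE^n$, $\cE^n_0$&all ellipsoids in $\R^n$; those centred at $0$\\
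$d_H$, $\mathbf d_\natural$&Hausdorff distance; its supremum over the constraints\\
$\sigma_U$, $\delta^\Sigma$&indexing of $U$; uniform distance between indexings\\
$\gamma$&distance between centres divided by Hausdorff distance\\
$\mu_n$&$\frac1\pi\ln n+\frac32$\\
$\kappa_n$&distortion of the symmetric square root on $\cE^n_0$
\end{tabular}
\end{center}

\end{document}
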